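# On the Probability of Small Adversarial Perturbations for Shallow Neural Networks with Bounds Polynomial in Width and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random input admits a small adversarial perturbation only if it falls in a thin tubular neighborhood of the classification boundary. For smooth networks with $w$ hidden units and $n$ inputs, the known bounds on the probability of this event are exponential. They contain the factor $2^{w(w-1)/2}$ in general, and the factor $w^n$ for one sigmoid layer with rational weights.

This paper shows that, for shallow networks, polynomial bounds hold. The distance from the boundary is replaced by the smallest root along a line. If the line is random and complex roots are allowed, this root is at most a constant times the distance with probability at least one half, without any regularity assumption. For sigmoid networks with rational weights, we reduce $w^n$ to $n^2w$, which is optimal in $w$. For real weights, we obtain a bound polynomial in the width and in the size of the pre-activations. For GELU and erf networks, Gaussian mixtures and exponential sums, the bounds are polynomial and hold for all real parameters.

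**Index Terms:** Adversarial Robustness, Tubular Neighborhoods, Pfaffian Functions, Condition Numbers

## 1 Introduction

The prediction of a neural classifier can often be changed by a very small perturbation of the input [1]. The size of the smallest such perturbation is governed by the distance from the classification boundary. It is therefore natural to ask how likely a random input is to lie within distance $\varepsilon$ of that boundary.

For polynomial classifiers, this probability is at most $\varepsilon$ times a polynomial in the degree and the dimension, when the input has unit scale [4]–[6]. Much less is known for transcendental activations. The best results we are aware of, due to Lezeau and Lotz [3], are exponential in the width or in the dimension, even for one hidden layer. They leave open whether this growth is a property of the networks or of the proof.

**This paper.** We answer the question starting from an idea of Brau, Rossolini, Biondi and Buttazzo [2]. To certify a single input, they replace the $n$-dimensional distance problem by a minimal root problem on a line, with a multiplicative error. A reduction of this kind also turns the volume of a tubular neighborhood into a question about univariate functions. However, their estimate holds only within a radius that depends on the classifier, so we first prove a version that holds at every point.

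The contributions are the following:

- It proves that the smallest complex root along a Gaussian direction is at most four times the distance from the boundary, with probability at least $1/2$ (Theorem 1).
- For sigmoid networks with rational weights, it replaces the factor $w^n$ of [3] by $n^2w$, for all biases and all scales (Theorem 2(a)).
- It gives polynomial bounds for real weights. These depend on the size of the pre-activations for sigmoid networks, and on no parameter values for GELU, erf and Gaussian models (Theorem 2(b)–(d)).

Section 2 states the problem and reviews earlier work. Section 3 presents the reduction to root problems. Section 4 derives the bounds, and Section 5 discusses their tightness. Section 6 concludes. Two univariate estimates are proved in the appendices.

## 2 Background and Related Works

### 2.1 The tube problem

Let $f:\mathbb R^n\to\mathbb R$ be a real-analytic binary classifier, not identically zero. Define
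$$\mathcal B=\{f=0\},\qquad d(x)=\inf_{y\in\mathcal B}\|x-y\|,\qquad \Omega_\varepsilon=\{x: d(x)\le\varepsilon\}.$$
The set $\mathcal B$ has measure zero and may be singular. The problem is to bound $\mathbb P(X\in\Omega_\varepsilon)$ for a random input $X$ with density $p$.

The density enters through its *spread*
$$\mu=\sup_{\|\nu\|=1}\int_{\nu^\perp}\sup_{s\in\mathbb R}p(y+s\nu)\,dy .$$
By Fubini's theorem, if $g\ge0$ has integral at most $\ell$ on almost every line parallel to a fixed direction, then
$$\mathbb E\,g(X)\le\mu\ell. \tag{1}$$

The two models considered in [3] are the Gaussian $\mathcal N(x_0,\varsigma^2I)$ and the uniform law on the ball of center $x_0$ and radius $\varsigma$. They satisfy, respectively,
$$\mu=\frac1{\sqrt{2\pi}\,\varsigma},\qquad \mu=\frac{\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)\,\varsigma}\le\frac{\sqrt{n/\pi}}{\varsigma}. \tag{2}$$
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

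### 2.2 Methods that count critical points

The standard approach counts the solutions of systems of equations on affine sections of every dimension. For algebraic sets, the count comes from Bézout's theorem [4]–[6]. For Pfaffian sets, it comes from Khovanskii's theorem [7], which is exponential in the square of the number of transcendental terms. This factor appears in the covering estimates of Friedland and Yomdin for quasipolynomials [8]. It also appears, as $2^{w(w-1)/2}$, in the general network bound of [3].

For one sigmoid layer whose weights become integers of modulus at most $L$ after clearing denominators, Lezeau and Lotz [3] prove a bound $O_{n,L}(w^n\varepsilon/\varsigma)$. They also show that the degree of the Gauss map, which their argument estimates, can be of order $w^n$.

Counting real zeros on lines or curves controls surface area, as in Kane's work on polynomial threshold functions [9]. This is not enough for the tube problem, since a tiny component of $\mathcal B$ has almost no area but contributes a whole ball to $\Omega_\varepsilon$.

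### 2.3 Distance via root finding

Let $t(x)$ be the first root of $f$ on the gradient line through $x$. For a compact regular boundary, Brau et al. [2] give the estimate $d(x)\le t(x)\le\rho\,d(x)$, for $\rho\in(\sqrt2,2)$, in a neighborhood of $\mathcal B$. Their argument uses the stability of the gradient direction between $x$ and its closest boundary point. The size of the neighborhood is governed by the ratio between the gradient and the Hessian of $f$, which has no lower bound in terms of the architecture.

### 2.4 This work

We keep the inequality $t\le\rho\,d$ and change the root problem. The ingredients have the following origins.

Theorem 1 is a quantitative case of the principle, going back to Hartogs and Lelong, that a power series converging on sufficiently many lines converges near the origin (see [11]). Random lines have also been used to estimate Smale's $\gamma$ for polynomials [12]. Lemma 2 uses the sign-gradient direction of [13]. Part of Lemma 3 is a form of the isolation lemma [14].

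Appendix A builds on Voorhoeve's complex Rolle inequality [15] and on the Wronskian method of [16]. Appendix B uses Turán's power sum method [17]. Identifying sigmoid units by their poles goes back at least to Fefferman [18], and clusters of nearly equal units are treated by divided differences in [19].

## 3 Boundary Distance via Complex Roots

This section presents two reductions. The first uses a random line and applies at every point. The second uses the gradient and passes from a classifier to its derivatives.

### 3.1 The random line

Let $F$ be an entire function on $\mathbb C^n$ whose real zero set is $\mathcal B$. For $x\in\mathbb R^n$ and $v\in\mathbb C^n$, consider the minimal root problem
$$t(x,v)=\min\{|t| : t\in\mathbb C,\ F(x+tv)=0\}, \tag{RP}$$
with $t(x,v)=\infty$ if there is no root.

To see why complex roots are needed, take $F=x_1^2+2x_2^2$. Almost every real line misses $\mathcal B=\{0\}$, and so does the gradient line through almost every point. Nevertheless, $t(x,v)=\sqrt{F(x)/F(v)}$ is comparable to $d(x)$ for every real unit vector $v$.

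The only tool required is a classical estimate for monic polynomials.

**Lemma 1** (Pólya [10]). *If $P$ is a monic complex polynomial of degree $k\ge1$ and $\eta>0$, the set $\{|P|\le\eta^k\}$ has area at most $\pi\eta^2$ and meets $\mathbb R$ in a set of length at most $4\eta$.*

Intuitively, a nearby zero forces infinitely many Taylor terms of $\log F$ to be large in one direction. By Lemma 1, they are then large in most directions.

**Theorem 1** (Distance Estimation). *Let $0<d(x)<\infty$ and $\rho>0$. If $V$ is a standard Gaussian vector in $\mathbb R^n$, then*
$$\mathbb P\big(t(x,V)>\rho\,d(x)\big)\le\frac{4}{\sqrt{2\pi}\,\rho}.$$
*If $V$ has independent complex coordinates with density $e^{-|z|^2}/\pi$, this probability is at most $1/\rho^2$.*

*Proof.* Near $z=0$, write
$$\log\frac{F(x+z)}{F(x)}=\sum_{k\ge1}P_k(z),$$
with $P_k$ homogeneous of degree $k$. Since $F$ is entire, the series $\sum_kP_k(v)t^k$ has radius of convergence exactly $t(x,v)$. Hence
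$$1/t(x,v)=\limsup_k|P_k(v)|^{1/k}. \tag{3}$$

Let $u$ be a real unit vector with $F(x+d(x)u)=0$. By (3), there is a sequence $k_i\to\infty$ along which $P_{k_i}(u)\neq0$ and $|P_{k_i}(u)|^{1/k_i}$ tends to a limit not smaller than $1/d(x)$. Consider the events
$$A_i=\{|P_{k_i}(V)|\le\rho^{-k_i}|P_{k_i}(u)|\}.$$
If $t(x,V)>\rho\,d(x)$, then (3) shows that $A_i$ occurs for all large $i$. By Fatou's lemma, it suffices to bound each $\mathbb P(A_i)$.

Write $V=\xi u+V'$, where $\xi$ is a standard real or complex Gaussian independent of $V'$. By homogeneity, $\xi\mapsto P_{k_i}(\xi u+V')/P_{k_i}(u)$ is monic of degree $k_i$. Apply Lemma 1 with $\eta=1/\rho$. The density of $\xi$ is at most $1/\sqrt{2\pi}$ in the real case and $1/\pi$ in the complex case, which gives both bounds. ∎

The theorem turns univariate information into a volume bound. Roots that are close together are, in effect, counted only once.

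**Corollary 1.** *Let $K\subseteq\mathbb R^n$ be a Borel set. Suppose that, for every real line $y+\mathbb R\nu\not\subseteq\mathcal B$ with $\|\nu\|=1$ and every $r>0$,*
$$\big|\{s\in\mathbb R: y+s\nu\in K,\ t(y+s\nu,\nu)\le r\}\big|\le\kappa r. \tag{4}$$
*Then $\mathbb P(X\in K\cap\Omega_\varepsilon)\le8\sqrt n\,\kappa\mu\varepsilon$.*

*Proof.* Let $V$ be a real standard Gaussian vector independent of $X$. Theorem 1 with $\rho=4$ gives
$$\mathbb P(X\in K\cap\Omega_\varepsilon)\le2\,\mathbb P\big(X\in K,\ t(X,V)\le4\varepsilon\big).$$
For fixed $V$, apply (1) and (4) with $\nu=V/\|V\|$ and $r=4\varepsilon\|V\|$. Lines contained in $\mathcal B$ form a null family. The right-hand side is thus at most $8\kappa\mu\varepsilon\,\mathbb E\|V\|$, and $\mathbb E\|V\|\le\sqrt n$. ∎

The proof does not use that $p$ has mass one.

### 3.2 The gradient line

The next lemma is an analogue of the angular constraint of [2]. If the gradient stays in one orthant on a cube, a single step along its sign decides whether the cube meets the boundary. Otherwise, the cube meets the zero set of a partial derivative.

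For $g\not\equiv0$, let $T(g)$ be the probability that $g$ has a zero in $X+[-\varepsilon,\varepsilon]^n$. Set $T(0)=0$.

**Lemma 2** (Sign Constraint). *Suppose that each of $f,\partial_1f,\dots,\partial_nf$ has at most $Z\ge1$ real zeros on every axis-parallel line on which it does not vanish identically. Then*
$$T(f)\le\sum_iT(\partial_if)+6n^2Z^2\mu\varepsilon.$$

*Proof.* Consider $x\notin\mathcal B$ whose cube contains a zero of $f$ but no zero of any partial derivative $\partial_if\not\equiv0$. Put
$$\nu(x)=-\operatorname{sgn}f(x)\,\operatorname{sgn}\nabla f(x)\in\{0,\pm1\}^n.$$
The function $\operatorname{sgn}f(x)\cdot f$ attains its minimum over the cube at $x+\varepsilon\nu(x)$. Therefore $f$ vanishes somewhere on the path from $x$ to that point which changes one coordinate at a time. Hence, for some $i$, it has a zero on
$$x+\varepsilon\big(\nu_1(x),\dots,\nu_{i-1}(x),0,\dots,0\big)+[-\varepsilon,\varepsilon]e_i. \tag{5}$$

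Fix $i$. On almost every line parallel to $e_i$, no nonzero partial derivative and no translate $f(\cdot+\varepsilon\nu')$, with $\nu'\in\{0,\pm1\}^n$, vanishes identically. Such a line splits into at most $(n+1)Z+1\le3nZ$ intervals on which $\nu$ is constant. In each of them, the points for which (5) contains a zero have length at most $2Z\varepsilon$. Apply (1) and sum over $i$. ∎

## 4 Bounding the Probability of the Tubular Neighborhood

### 4.1 Preliminaries

A *shallow network* of width $w$ with activation $G$ is a function
$$f(x)=c_0+\sum_{j=1}^wc_j\,G(a_j^Tx+b_j)$$
with real parameters. It depends only on the projection of $x$ onto the span of the $a_j$, and projecting $X$ does not increase its spread. Hence $n$ can be replaced by $\min\{n,w\}$ in any bound that holds for real weights.

For the sigmoid $\sigma(u)=1/(1+e^{-u})$, we use the entire function
$$F(x)=f(x)\prod_{j=1}^w\big(1+e^{-a_j^Tx-b_j}\big). \tag{6}$$
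It has the same real zeros as $f$. It is a combination of at most $2^w$ exponentials, whose frequencies are subset sums of the $-a_j$. The activation $\tanh u=2\sigma(2u)-1$ reduces to this case.

A *Gaussian sum* with $m$ terms is a function $\sum_{j=1}^mp_je^{q_j}$, where $p_j$ and $q_j$ are real polynomials of degree at most two. Examples are real exponential sums, Gaussian radial basis networks, and differences of Gaussian mixtures with arbitrary covariances.

The second partial derivatives of erf and GELU networks are Gaussian sums with $w$ terms, because
$$\operatorname{erf}''(u)=-\tfrac4{\sqrt\pi}\,ue^{-u^2},\qquad \operatorname{GELU}''(u)=\tfrac1{\sqrt{2\pi}}(2-u^2)e^{-u^2/2}.$$

### 4.2 Bounding the roots

An exponential sum with integer frequencies is simple on axis-parallel lines, although not on random ones. Jensen's formula allows passing from the latter to the former.

**Lemma 3** (Integer Frequencies). *Let $F(x)=\sum_{m\in\mathbb Z^n}\gamma_me^{m^Tx}\not\equiv0$, where each coordinate of $m$ ranges over an interval of length $D$. Then $\mathbb P(X\in\Omega_\varepsilon)$ is at most $37nD\mu\varepsilon$ if $\varepsilon\le1$, and at most $6n^2D\mu\varepsilon$ if $\varepsilon\ge1$.*

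*Proof.* Suppose first that $\varepsilon\le1$. Let $V$ be the complex Gaussian vector of Theorem 1 and put $r=4\varepsilon$. For $x\notin\mathcal B$, define
$$J(x)=\mathbb E\log|F(x+rV)|-\log|F(x)|.$$
The law of $V$ is invariant under multiplication by $e^{i\theta}$. Jensen's formula therefore gives
$$J(x)=\mathbb E\sum_{t:\,F(x+tV)=0}\log^+\frac r{|t|}\ \ge0,$$
where roots are counted with multiplicity. If $x\in\Omega_\varepsilon$, Theorem 1 with $\rho=2$ yields $J(x)\ge\frac34\log2>\frac12$.

Let $V^{(i)}=(V_1,\dots,V_i,0,\dots,0)$. Each $\mathbb E\log|F(x+rV^{(i)})|$ is finite, since it is at least $\log|F(x)|$ and $\log^+|F|$ grows at most linearly. Thus $J=\sum_iJ_i$, where
$$J_i(x)=\mathbb E\big[\log|F(x+rV^{(i)})|-\log|F(x+rV^{(i-1)})|\big].$$

Fix $V^{(i-1)}$ and all the coordinates of $x$ except $x_i$. As a function of $x_i$, the value $F(x+rV^{(i-1)})$ is a Laurent polynomial in $e^{x_i}$, almost surely nonzero. Its zeros $\zeta$ form at most $D$ vertical progressions with step $2\pi$. By Jensen's formula again,
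$$J_i(x)=\mathbb E\sum_\zeta\log^+\frac{R}{|x_i-\zeta|},\qquad R=r|V_i|.$$
At most $D(1+R/\pi)$ zeros satisfy $|\operatorname{Im}\zeta|<R$, and each contributes at most $2R$ to the integral over $x_i\in\mathbb R$. Since $\mathbb E|V_i|^2=1$, Inequality (1) gives $\mathbb EJ_i(X)\le2rD(1+r/\pi)\mu$. Hence
$$\mathbb P(X\in\Omega_\varepsilon)\le2\,\mathbb EJ(X)\le16(1+4/\pi)\,nD\mu\varepsilon\le37nD\mu\varepsilon.$$

Suppose now that $\varepsilon\ge1$. Put $\ell_m(x)=m^Tx+\log|\gamma_m|$ and $\delta=n(\varepsilon+2)$. On an axis-parallel line, the convex function $\max_m\ell_m$ has at most $D$ breakpoints. By (1), except with probability $2nD\mu\delta\le6n^2D\mu\varepsilon$, it is affine on all the segments $X+[-\delta,\delta]e_i$.

In that case, a maximizer $m^*$ at $X$ remains a maximizer on these segments. Evaluating at their endpoints gives
$$\ell_m(X)-\ell_{m^*}(X)\le-\delta\|m-m^*\|_\infty\quad\text{for all }m.$$
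Within distance $\varepsilon$ of $X$, this difference is at most $-2n\|m-m^*\|_\infty$. There, the total modulus of the terms $m\ne m^*$, divided by that of the term $m^*$, is at most
$$\sum_{k\ge1}(2k+1)^ne^{-2nk}\le\sum_{k\ge1}(3/e^2)^k<1.$$
So $F$ has no zero within distance $\varepsilon$ of $X$. ∎

A Gaussian sum with large parameters can have arbitrarily many complex roots near the real axis, as $1+e^{\lambda z}$ shows. The next lemma states that they gather in few places.

**Lemma 4** (Gaussian Sums). *A nonzero univariate Gaussian sum with $m$ terms has at most $Cm^3$ real zeros. For every $r>0$, the real points within distance $r$ of its complex zeros form a set of length at most $Cm^9r$.*

*Proof.* See Appendix A. ∎

For sigmoid networks with real weights, the difficulty is that nearly equal units can cancel to arbitrary precision. The following estimate holds regardless of such cancellations.

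**Lemma 5** (Sigmoid Sums). *Let $B\ge1$ and $\varphi(z)=c_0+\sum_{j=1}^wc_j\sigma(a_jz+b_j)\not\equiv0$, with real parameters satisfying $|a_j|\le1$ and $|b_j|\le B$. Then $\varphi$ has at most $(2wB)^C$ zeros in the disc $|z|\le1/10$.*

*Proof.* See Appendix B. ∎

### 4.3 Polynomial bounds

**Theorem 2** (Tube Estimation). *Let $f\not\equiv0$, let $X$ have spread $\mu$, and let $\varepsilon>0$.*

*(a) Let $f$ be a shallow sigmoid network with $qa_j\in\mathbb Z^n$ and $\|qa_j\|_\infty\le L$, for some $q>0$ and all $j$. Then*
$$\mathbb P(X\in\Omega_\varepsilon)\le37\,n^2Lw\,\mu\varepsilon.$$
*If $\varepsilon\le q$, the factor $n^2$ can be replaced by $n$.*

*(b) Let $f$ be a shallow sigmoid network with real weights, and let $X$ follow either model in (2). If $B\ge1$ and $|a_j^Tx_0+b_j|+\varsigma\|a_j\|\le B$ for all $j$, then*
$$\mathbb P(X\in\Omega_\varepsilon)\le(2wB)^C\mu\varepsilon.$$

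*(c) If $f$ is any Gaussian sum with $w$ terms, then*
$$\mathbb P(X\in\Omega_\varepsilon)\le C\sqrt n\,w^9\mu\varepsilon.$$

*(d) If $f$ is any shallow GELU or erf network, then*
$$\mathbb P(X\in\Omega_\varepsilon)\le C\min\{n,w\}^3w^9\mu\varepsilon.$$

*Proof.* (a) Rescale $x$ so that $q=1$. This preserves $\mu\varepsilon$. The function (6) then satisfies Lemma 3 with $D=Lw$.

(b) After projecting, assume $n\le w$. Let
$$K_B=\{x: |a_j^Tx+b_j|\le B\text{ for all }j\}.$$
We verify (4) for $K_B$ and the function (6). On a line where all pre-activations are constant, there is nothing to prove. On any other line, rescale the parameter so that the largest slope has modulus one. This does not affect (4).

The line then meets $K_B$ in an interval of length at most $2B$, which settles the case $r\ge1/20$. For $r<1/20$, the relevant roots lie in at most $22B$ discs of radius $1/10$ centered in that interval. The product in (6) does not vanish on these discs, so Lemma 5 gives $\kappa\le(2wB)^C$. Since the ball is contained in $K_B$, Corollary 1 proves the uniform case.

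For the Gaussian case, let $k\ge1$ be an integer. Every $x\notin K_{kB}$ satisfies $u^T(x-x_0)>k\varsigma$ for one of the at most $2w$ vectors $u=\pm a_j/\|a_j\|$. For that vector,
$$p(x)\le e^{-k^2/2}\,p(x-k\varsigma u).$$
Thus the restriction of $p$ to the complement of $K_{kB}$ has spread at most $2we^{-k^2/2}\mu$. Apply Corollary 1 to this restriction with $K=K_{(k+1)B}$. Summing over $k$ and adding the contribution of $K_B$ gives the claim.

(c) The restriction of $f$ to a real line is a Gaussian sum. Combine Lemma 4 and Corollary 1.

(d) Again assume $n\le w$. A cube of half-side $\varepsilon$ lies in a ball of radius $\sqrt n\,\varepsilon$, so (c) gives $T(\partial_i\partial_jf)\le Cnw^9\mu\varepsilon$. By Lemma 4 and Rolle's theorem, Lemma 2 applies with $Z=Cw^3$ to $f$ and to each nonzero $\partial_if$. Using it twice,
$$\mathbb P(X\in\Omega_\varepsilon)\le T(f)\le\sum_{i,j}T(\partial_i\partial_jf)+6(n+1)n^2Z^2\mu\varepsilon\le Cn^3w^9\mu\varepsilon.\qquad∎$$

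**Observation 1.** Applying (c) to the function (6), after projecting, gives $\mathbb P(X\in\Omega_\varepsilon)\le2^{Cw}\mu\varepsilon$ for every shallow sigmoid network, with no condition on its parameters.

### 4.4 Extension to multi-class classifiers

Consider $N$ distinct logits sharing one hidden layer. The set $\Sigma$ of ties for the largest logit is contained in the zero sets of the pairwise differences, which are networks with the same hidden units. Hence Theorem 2 holds for $\Sigma$ with an additional factor $\binom N2$.

This also bounds the condition number $\mathcal C(x)=\|x-x_0\|/\operatorname{dist}(x,\Sigma)$ studied in [3].

**Corollary 2.** *For a hidden layer as in Theorem 2(a), both models in (2), and every $\tau>0$,*
$$\mathbb P(\mathcal C(X)>\tau)\le21\binom N2\frac{n^{5/2}Lw}{\tau}.$$

*Proof.* For the ball, take $\varepsilon=\varsigma/\tau$ and use (2). The resulting bound does not depend on the radius. It therefore holds for the Gaussian law, which is a mixture of uniform laws on balls centered at $x_0$. ∎

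## 5 Comparison and Tightness

Table 1 reports the coefficient of $\varepsilon/\varsigma$ for Gaussian inputs, up to absolute constants.

| Classifier | Growth of the bound in [3] | This paper |
|---|---|---|
| Sigmoid, rational weights | $O_{n,L}(w^n)$ | $n^2Lw$ |
| Sigmoid, real weights | factor $2^{w(w-1)/2}$ | $\min\{(2wB)^C,\,2^{Cw}\}$ |
| Gaussian sum | factor $2^{\Theta(w^2)}$ | $\sqrt n\,w^9$ |
| GELU or erf | factor $2^{\Theta(w^2)}$ | $\min\{n,w\}^3w^9$ |

*Table 1. In the last three rows, the earlier bound is the general Pfaffian estimate.*

**Observation 2** (Width). The dependence on $w$ in Theorem 2(a) is optimal, already for $q=L=1$. For distinct $b_j$, the functions $1$ and $\sigma(x_1+b_j)$ are linearly independent, since their poles differ. Some nonzero combination thus vanishes at $x_1=1/w,2/w,\dots,1$. For a standard Gaussian input and $\varepsilon\le1/(2w)$, its tubular neighborhood contains $w$ non-overlapping slabs, whose total probability is at least $w\varepsilon/4$.

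**Observation 3** (Distance). The real case of Theorem 1 is optimal up to a factor two as $\rho\to\infty$. For an affine classifier, $t(x,V)=d(x)/|\xi|$ with $\xi$ standard Gaussian, and the probability in the theorem is asymptotic to $2/(\sqrt{2\pi}\rho)$.

## 6 Conclusions

This paper bounded the probability that a random input lies near the boundary of a shallow smooth classifier. Estimating the distance through a minimal root problem removes the need to count solutions of multivariate transcendental systems. The resulting bounds are polynomial in the width and in the dimension, and they require no regularity of the boundary.

Two limitations remain. First, for sigmoid networks, our polynomial bounds involve either $L$ or $B$. Without both, we prove only the singly exponential bound of Observation 1. The exponents in Theorem 2(b)–(d) have not been optimized. Second, networks with several hidden layers are not covered, since we have no comparable control of their complex roots and singularities along lines.

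## References

[1] C. Szegedy et al., "Intriguing properties of neural networks," *ICLR*, 2014.

[2] F. Brau, G. Rossolini, A. Biondi, G. Buttazzo, "On the minimal adversarial perturbation for deep neural networks with provable estimation error," arXiv:2201.01235, 2022.

[3] P. Lezeau, M. Lotz, "Tubular neighbourhoods of Pfaffian sets and applications to neural networks," arXiv:2607.08370, 2026.

[4] P. Bürgisser, F. Cucker, M. Lotz, "The probability that a small perturbation of a numerical analysis problem is difficult," arXiv:math/0610270, 2006.

[5] M. Lotz, "On the volume of tubular neighborhoods of real algebraic varieties," *Proc. Amer. Math. Soc.*, 2015.

[6] S. Basu, A. Lerario, "Hausdorff approximations and volume of tubes of singular algebraic sets," *Math. Ann.*, 2023.

[7] A. G. Khovanskii, *Fewnomials*, Amer. Math. Soc., 1991.

[8] O. Friedland, Y. Yomdin, "An observation on Turán–Nazarov inequality," arXiv:1107.0039, 2011.

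[9] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions," *Comput. Complexity*, 2011.

[10] G. Pólya, "Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete," *Sitzungsber. Preuss. Akad. Wiss.*, 1928.

[11] N. Levenberg, R. E. Molzon, "Convergence sets of a formal power series," *Math. Z.*, 1988.

[12] P. Bürgisser, F. Cucker, P. Lairez, "Rigid continuation paths II. Structured polynomial systems," *Forum Math. Pi*, 2023.

[13] I. Goodfellow, J. Shlens, C. Szegedy, "Explaining and harnessing adversarial examples," *ICLR*, 2015.

[14] K. Mulmuley, U. Vazirani, V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 1987.

[15] M. Voorhoeve, "On the oscillation of exponential polynomials," *Math. Z.*, 1976.

[16] M. Voorhoeve, A. J. van der Poorten, "Wronskian determinants and the zeros of certain functions," *Indag. Math.*, 1975.

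[17] P. Turán, *Eine neue Methode in der Analysis und deren Anwendungen*, Akadémiai Kiadó, 1953.

[18] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, 1994.

[19] I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi, "Irreducible shallow tanh neural networks are a manifold," arXiv:2611.30553, 2026.

## Appendix A: Proof of Lemma 4

The terms are divided into groups with similar growth rates. Each group has few zeros, and two different groups can cancel only on a short set.

Write $g=\sum_jg_j$ with $g_j=p_je^{q_j}$. After merging terms, assume that $p_j\ne0$ and that no difference $q_i-q_j$ with $i\neq j$ is constant. The $g_j$ are then linearly independent, by their growth at $+\infty$. Put $\lambda_j=q_j'$, and note that
$$\operatorname{Im}q_j(x+iy)=y\lambda_j(x).$$
For a set $J$ of indices, let $g_J=\sum_{j\in J}g_j$.

**Step 1: variation of the argument.** For a meromorphic function $U$ with no zeros or poles on a segment, let $\mathcal V(U)$ be the total variation of $\arg U$ along it. This quantity is subadditive under products, is unchanged by taking reciprocals, and is at most $\pi$ for a linear factor.

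If $U'$ does not vanish on the segment either, then
$$\mathcal V(U)\le\mathcal V(U')+\pi. \tag{7}$$
Indeed, let dots denote derivatives along the segment, and put $\theta=\arg(\dot U/U)$. The derivative of $\arg U$ has the sign of $\sin\theta$, and equals the derivative of $\arg\dot U$ minus $\dot\theta$. Moreover, $\operatorname{sgn}(\sin\theta)\,\dot\theta$ is almost everywhere the derivative of $\operatorname{dist}(\theta,2\pi\mathbb Z)\in[0,\pi]$. Integrating gives (7).

Label the elements of $J$ as $1,\dots,k$, in any order. The Wronskian $W_i=W(g_1,\dots,g_i)$ is $e^{q_1+\dots+q_i}$ times a nonzero polynomial of degree at most $2i^2$. Set $W_0=1$ and
$$U_i=W(g_1,\dots,g_{i-1},g_J)/W_i.$$
Then $U_1=g_J/g_1$ and $U_k=1$. Jacobi's identity gives
$$U_i'=U_{i+1}\,W_{i+1}W_{i-1}/W_i^2\qquad(i<k).$$
Applying (7) repeatedly, on every segment avoiding a certain discrete set,
$$\mathcal V(g_Je^{-q_1})\le\sum_{i<k}\mathcal V(e^{q_{i+1}-q_i})+A,\qquad A=11\pi m^3. \tag{8}$$
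Below, that set is avoided by an arbitrarily small displacement of the segments.

Apply (8) to $g$ on the sides of a rectangle around a bounded real interval, and let the height tend to zero. The sum in (8) tends to zero. By the argument principle, $g$ has at most $A$ real zeros, which proves the first statement.

**Step 2: groups.** By scaling, assume $r=1$. Let $H=C_1m^3\ge6A$, with $C_1$ a sufficiently large absolute constant.

Cut $\mathbb R$ at the points where a nonconstant difference $\lambda_i-\lambda_j$ equals $0$ or $\pm1$. On each of the $O(m^2)$ resulting open intervals $I$, the order of the $\lambda_j$ is fixed. Split the ordered list wherever two consecutive values differ by more than one. The resulting *groups* are also fixed on $I$.

For consecutive members of a group, the variation of $\operatorname{Im}(q_{i+1}-q_i)$ around any rectangle in $I\times[-H,H]$ is at most $6H$. By (8), the sum $g_J$ of a group has at most $A+|J|H$ zeros in $I\times[-H,H]$. Over all intervals and groups, this gives $O(m^6)$ zeros.

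Remove the closed $H$-neighborhoods of their real parts and of the cut points. The removed set has length $O(m^9)$, and what remains consists of $O(m^6)$ *good intervals*.

**Step 3: growth rate of a group.** Let $s$ be a point of a good interval, and let $J=\{1,\dots,k\}$ be a group, ordered so that $\lambda_1\le\dots\le\lambda_k$. The function $g_J$ has no zeros in $|z-s|\le H$. On this disc, define $\psi_j=\log(\pm g_Je^{-q_j})$, choosing the sign and the branch so that $\psi_j$ is real on the real axis.

Apply (8) on vertical segments, in the given order and in the reverse order. For $y>0$, we obtain
$$|\operatorname{Im}\psi_1(x+iy)|,\ |\operatorname{Im}\psi_k(x+iy)|\le y(\lambda_k-\lambda_1)(x)+A. \tag{9}$$
Since $\operatorname{Im}(\psi_1-\psi_k)=y(\lambda_k-\lambda_1)(x)$, it follows that $\operatorname{Im}\psi_k\le A$ and $\operatorname{Im}\psi_1\ge-A$ on the upper half-disc.

The harmonic measure of the upper semicircle at $s+iy$ is $\frac4\pi\arctan(y/H)$. By the maximum principle, $\psi_k'(s)\le4A/(\pi H)\le\frac14$, and likewise $\psi_1'(s)\ge-\frac14$. Thus
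$$\lambda_1(s)-\tfrac14\le\frac{g_J'(s)}{g_J(s)}\le\lambda_k(s)+\tfrac14. \tag{10}$$
By (9) and symmetry, $|\operatorname{Im}\psi_1|$ and $|\operatorname{Im}\psi_k|$ are at most $2mH$ on the disc. The interior estimates for harmonic functions then give $|\psi_1''|,|\psi_k''|\le Cm/H$ on $|z-s|\le1$.

**Step 4: comparing two groups.** Let $J$ lie above $J'$ in the order. Let $j$ be the lowest index of $J$ and $j'$ the highest index of $J'$, and put $\Delta=(\lambda_j-\lambda_{j'})(s)>1$. Define $\psi=\log|g_J/g_{J'}|$ on the good interval, and extend it holomorphically to the disc around $s$. By (10),
$$\psi'(s)\ge\Delta/2\ge1/2.$$

The affine function $\lambda_j-\lambda_{j'}$ is positive on $[s-H,s+H]$, so its slope has modulus at most $\Delta/H$. Together with Step 3 and the choice of $C_1$, this gives
$$|\psi''(z)|\le\frac{\psi'(s)}{8m}\qquad(|z-s|\le1). \tag{11}$$

Suppose that $g(z)=0$ with $|z-s|\le1$. Then there are at least two groups, and the two largest values $|g_J(z)|$ have ratio at most $m$. For that pair, (11) yields
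$$|\psi(s)|\le\log m+2\psi'(s)\le2m\,\psi'(s).$$

Put $R=\psi/\psi'$. Wherever $|R|\le2m$, Inequality (11) gives $R'=1-R\psi''/\psi'\ge1/2$. Hence $R$ crosses the band $[-2m,2m]$ at most once in a good interval, on a set of length at most $8m$. Summing over $O(m^2)$ pairs and $O(m^6)$ good intervals gives length $O(m^9)$. Adding the set removed in Step 2 completes the proof. ∎

## Appendix B: Proof of Lemma 5

We show that polynomially many Taylor coefficients of $\varphi$ control all the others. The letter $E$ denotes a quantity bounded by $\exp((2wB)^C)$, whose value may change. Until $k_0$ is fixed in Step 5, it depends on neither $k_0$ nor $k$.

Using $\sigma(-u)=1-\sigma(u)$ and absorbing constant units, assume $0<a_j\le1$. Put
$$h_j=1/a_j\ge1,\qquad s_j=-b_jh_j,\qquad\gamma_j=c_jh_j,\qquad p_l(h,s)=s+i\pi lh\quad(l\text{ odd}).$$
The poles of unit $j$ are the points $p_l(h_j,s_j)$. Since $\sigma'(u)=-\sum_{l\text{ odd}}(u-i\pi l)^{-2}$, the coefficient of $z^{k-1}$ in $\varphi$ is $-S_k$ for $k\ge2$, where
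$$S_k=\sum_j\gamma_j\sum_{l\text{ odd}}p_l(h_j,s_j)^{-k}.$$

**Step 1: clusters.** Measure distances between units by the maximum norm on $(\log h_j,b_j)$. Let $\theta=(30wB)^{-3}$. By the pigeonhole principle, there is $\delta\in\{\theta,\theta^2,\dots,\theta^{w^2}\}$ such that no pairwise distance lies in $(\theta\delta,\delta]$. The units thus split into *clusters* of diameter at most $\theta\delta$, at mutual distance greater than $\delta$.

For each cluster $\Gamma$, fix a member $(h_\Gamma,s_\Gamma)$ and write $p_l^\Gamma=p_l(h_\Gamma,s_\Gamma)$. Let $\beta=8B\theta\delta$, and let $\Delta_\Gamma\subset\mathbb C^2$ be the closed bidisc of radius $\beta h_\Gamma$ around that member. The cluster lies in the bidisc of half that radius. On $\Delta_\Gamma$,
$$|p_l-p_l^\Gamma|\le2\beta\,|p_l^\Gamma|. \tag{12}$$

Define
$$\|\Gamma\|=\sup\Big\{\Big|\sum_{j\in\Gamma}\gamma_jG(h_j,s_j)\Big| : G\text{ holomorphic},\ |G|\le1\text{ on }\Delta_\Gamma\Big\}.$$
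This quantity takes the cancellations inside the cluster into account.

**Step 2: a dominant cluster.** Let $M=\lceil53Bw^3\rceil$ and let $k_0\ge2$ be an integer. For each of the $w+1$ exponents $k=k_0,k_0+M,\dots,k_0+wM$, choose a cluster maximizing $\|\Gamma\|h_\Gamma^{-k}$. Some cluster $\Gamma_0$ is chosen twice, and is then a maximizer at all intermediate exponents. Hence it is a maximizer at both $k$ and $k+M$, for some $k\in[k_0,k_0+(w-1)M]$.

Temporarily divide all the $h_j$ and $s_j$ by $h_{\Gamma_0}$, keeping the $\gamma_j$ fixed. This leaves every $\|\Gamma\|$ unchanged. Now $h_{\Gamma_0}=1$, and for all $\Gamma$,
$$\|\Gamma\|\max\{h_\Gamma^{-k},h_\Gamma^{-k-M}\}\le\|\Gamma_0\|. \tag{13}$$

**Step 3: isolated poles.** Let $l$ be one of the $3w$ smallest odd primes, so that $l\le16w^2$. Put $p_*=p_l^{\Gamma_0}$ and $R=|p_*|$. Then $3\pi\le R\le52Bw^2$.

Call a pair $(\Gamma,l')$ *low* if $|p_{l'}^\Gamma|\le2Rh_\Gamma$. Its poles are the points $p_{l'}(h_j,s_j)$ with $j\in\Gamma$. Low pairs have $|l'|\le R$, so together they carry at most $M$ poles. Let $\eta=\delta/(2B)$, and call $l$ *isolated* if every low pair other than $(\Gamma_0,l)$ satisfies $|p_{l'}^\Gamma-p_*|\ge\eta$.

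We claim that at least $2w$ of the primes are isolated. A pair violating the condition has $\Gamma\ne\Gamma_0$, and it satisfies
$$|s_\Gamma-s_{\Gamma_0}|<\eta,\qquad|l'h_\Gamma-l|<\eta,\qquad h_\Gamma\ge0.4,$$
where the last inequality holds because the pair is low.

Suppose that one cluster violates the condition for two primes $l_1\ne l_2$. Then
$$h_\Gamma|l_1'l_2-l_2'l_1|\le32w^2\eta<0.4,$$
so $l_1'l_2=l_2'l_1$. Thus $l_1'=el_1$ for an odd integer $e$ with $|eh_\Gamma-1|<\eta$. Since $h_\Gamma\ge0.4$, this forces $e=1$. The two clusters are then at distance at most $2B\eta=\delta$, a contradiction. Each cluster therefore excludes at most one prime, which proves the claim.

**Step 4: a test function.** Fix an isolated $l$ and an integer $0\le d\le2w-2$. Use the variable $\omega=p_*/p$.

The choice of $\theta$ gives $2\beta R\le\eta/8$. By (12), the poles of $(\Gamma_0,l)$ are within $\eta/8$ of $p_*$, while the other low poles are at distance at least $\eta/2$. They therefore satisfy, respectively,
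$$|\omega-1|\le\frac\eta{7R}\qquad\text{and}\qquad|\omega-1|\ge\frac\eta{3R}.$$

Let $Y(\omega)$ and $U(\omega)$ be the monic polynomials vanishing on the first and on the second set. Define
$$Q(\omega)=\frac1{2\pi i}\oint_{|\zeta-1|=\eta/(4R)}\zeta^{-k}\Big(\frac{p_*}\zeta-p_*\Big)^d\,\frac{U(\omega)}{U(\zeta)}\,\frac{Y(\zeta)-Y(\omega)}{(\zeta-\omega)\,Y(\zeta)}\,d\zeta .$$
This polynomial has degree at most $M$. By Hermite's interpolation formula, $\Phi(p)=\omega^kQ(\omega)$ equals $(p-p_*)^d$ at the poles of $(\Gamma_0,l)$ and vanishes at the other low poles.

On the contour, $|\zeta|^{-1}\le1.1$ and $|p_*/\zeta-p_*|\le1$, and all the roots of $Y$ and $U$ are at distance at least $\eta/(12R)$. In particular, each factor of $U(\omega)/U(\zeta)$ has modulus at most $1+12R|\omega-\zeta|/\eta$. Hence
$$|Q(\omega)|\le E\cdot1.1^k\max\{1,|\omega|\}^M. \tag{14}$$

Put $S_*=\max_{0\le i\le M}|S_{k+i}|$, and let $Q_i$ be the coefficients of $Q$. The sum of $\gamma_j\Phi$ over all the poles equals $\sum_iQ_i\,p_*^{k+i}S_{k+i}$. By (14) and Cauchy's estimate, its modulus is at most $E(2R)^kS_*$.

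If $(\Gamma,l')$ is not low, then $\vartheta=Rh_\Gamma/|p_{l'}^\Gamma|<1/2$. By (12), $|p_*/p_{l'}|\le1.1\,\vartheta/h_\Gamma$ on $\Delta_\Gamma$. By the definition of $\|\Gamma\|$, together with (13) and (14), this pair contributes at most $E(1.21\vartheta)^k\|\Gamma_0\|$. Since also $\vartheta\le R/(\pi|l'|)$, all such pairs together contribute at most $E\cdot0.61^k\|\Gamma_0\|$. Consequently,
$$\Big|\sum_{j\in\Gamma_0}\gamma_j\big(p_l(h_j,s_j)-p_l^{\Gamma_0}\big)^d\Big|\le E\big((104Bw^2)^kS_*+0.61^k\|\Gamma_0\|\big). \tag{15}$$

**Step 5: recovering the cluster.** Let $G$ be holomorphic with $|G|\le1$ on $\Delta_{\Gamma_0}$. Apply Hermite's formula in each variable, on the circles of radius $\beta$. This gives a polynomial in $h-1$ and $s-s_{\Gamma_0}$ that agrees with $G$ on the cluster, has degree less than $w$ in each variable, and has coefficients bounded by $E$.

Each monomial of total degree $d\le2w-2$ is a linear combination of the powers
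$$\big(s-s_{\Gamma_0}+i\pi l(h-1)\big)^d=(p_l-p_l^{\Gamma_0})^d$$
for $d+1$ isolated primes $l$. The coefficients are bounded by $E$, as they come from a Vandermonde system with distinct integer nodes not exceeding $16w^2$. By (15),
$$\|\Gamma_0\|\le E\big((104Bw^2)^kS_*+0.61^k\|\Gamma_0\|\big).$$

Now fix $k_0\le(2wB)^C$ so that $E\cdot0.61^{k_0}\le1/2$. Since $k\le k_0+wM$, we get $\|\Gamma_0\|\le ES_*$ with a new $E$. Undo the rescaling, and recall that $h_{\Gamma_0}\ge1$ and that $\Gamma_0$ is a maximizer at $k+M$. In the original variables,
$$\|\Gamma\|\,h_\Gamma^{-k-M}\le ES_*\quad\text{for every }\Gamma.$$
For every $k'\ge k+M$, Inequality (12) and $h_\Gamma\ge1$ then give
$$|S_{k'}|\le\sum_\Gamma\|\Gamma\|\sum_{l\text{ odd}}\Big(\frac{1.1}{\pi|l|h_\Gamma}\Big)^{k'}\le ES_*.$$

**Step 6: counting zeros.** Normalize $\varphi$ so that the largest of its first $k+M$ Taylor coefficients has modulus one. By Step 5, all its coefficients are bounded by $E$. Hence
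$$\max_{|z|=1/2}|\varphi|\le2E,\qquad\max_{|z|=1/10}|\varphi|\ge10^{-(k+M)}.$$

Suppose that $\varphi$ has $Z$ zeros in $|z|\le1/10$, and divide it by the corresponding linear factors. Each factor has modulus at most $0.2$ on the inner circle and at least $0.4$ on the outer one. The maximum principle gives $10^{-(k+M)}\le2E\cdot2^{-Z}$, and so $Z\le(2wB)^C$. ∎
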